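# Superlinear Lower Bounds for Generalized Nash Fairness Solutions on Matroids

Claude

*Autonomous unpublished manuscript*

Nguyen, Baiou, Nguyen and Vo introduced the $\rho$-Nash Fairness ($\rho$-NF) solutions of a Bi-Objective Minimization (BOM) problem, together with an algorithm that reaches an extreme one through a sequence of weighted sums. They asked for a good bound on its number of iterations, and how small the set of $\rho$-NF solutions is. We study both questions for two positive linear objectives over the bases of a matroid, for every $\rho>0$. With at most $m$ elements and rank at most $r$, where $m\ge r\ge 21$, both the number of iterations and the number of $\rho$-NF solutions are $\Theta(mr^{1/3})$ in the worst case. Moreover, every algorithm that accesses the feasible set only through weighted sums, even a randomized one, needs $\Omega(mr^{1/3})$ of them to find an extreme $\rho$-NF solution exactly. Their algorithm is therefore optimal in this model. For spanning trees in graphs with $n$ nodes and $m\ge 2n$ edges, both numbers can be $\Omega(m\log n)$. Finally, for choosing a prescribed number of items out of $m$, both can be $me^{\Omega(\sqrt{\log m})}$, and a bound $m^{1+o(1)}$ on either of them is equivalent to the conjecture of Erdős, Lovász, Simmons and Straus on halving lines.

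**KEYWORDS**

Bi-Objective Optimization, Proportional Fairness, Weighted Sum Method, Lower Bounds, Matroids, Bi-Objective Spanning Tree Problem, Halving Lines

## 1 | INTRODUCTION

This paper concerns Bi-Objective Minimization (BOM) when the feasible solutions are the bases of a matroid and the objectives $P$ and $Q$ are sums of positive costs. Examples include choosing $k$ items out of $m$, building a spanning tree, and hiring a team of workers that can fill a given set of jobs. The greedy algorithm minimizes any weighted sum of $P$ and $Q$, yet the Pareto set can be exponentially large [9].

To select among Pareto-optimal solutions, Nguyen, Baiou, Nguyen and Vo [11] proposed the $\rho$-Nash Fairness ($\rho$-NF) criterion. A solution is $\rho$-NF exactly when it minimizes a weighted sum whose weights come from its own objective values. Their Algorithm 1 updates the weights repeatedly and ends at the *$P$-extreme* $\rho$-NF solution, the one with the smallest $P$. They bound its number of iterations by the size of the Pareto set, observe at most 15 iterations in experiments, and give an example with two $\rho$-NF solutions. They leave open how to bound the iterations effectively, and whether the $\rho$-NF set is generally much smaller than the Pareto set. A related notion occurs in the division of bads, where proportionally fair outcomes are critical points of the product of the costs [2]. There, two agents sharing $m$ divisible bads can have $2m-1$ competitive outcomes [1].

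Upper bounds follow from parametric optimization. As the weights vary, the optimum over a matroid with $m$ elements and rank $r$ changes $O(mr^{1/3})$ times, by a theorem of Dey [3]. This matches a construction of Eppstein [6]. For spanning trees on $n$ nodes, Eppstein obtained $\Omega(m\log n)$ changes [7]. For choosing half of $m$ items, the changes correspond to the halving lines of a planar point set. Their number can be $me^{\Omega(\sqrt{\log m})}$ [14] and is conjectured to be $m^{1+o(1)}$ [8]. An upper bound $O(m^{4/3-\varepsilon})$ was recently announced [12].

These lower bounds do not carry over directly, because they depend only on the order in which the weights of the elements cross. Each $\rho$-NF solution must also satisfy a numerical condition linking its objective values to its weights, and only $2m$ costs are available to meet all these conditions. One might therefore hope for a linear bound.

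We show that no linear bound holds. For every $\rho>0$, the worst-case number of $\rho$-NF solutions and the worst-case number of iterations of Algorithm 1 both satisfy the following.

- They are $\Theta(mr^{1/3})$ for matroids with at most $m$ elements and rank at most $r$, where $m\ge r\ge21$ (Theorem 9).
- They are $\Omega(m\log n)$ for spanning trees of simple graphs, where $2n\le m\le\binom n2$ (Theorem 12).
- They are at least $me^{\Omega(\sqrt{\log m})}$ for choosing $k$ items out of $m$, with the worst $k$. They are $m^{1+o(1)}$ if and only if the conjecture on halving lines holds (Theorem 14).

The slow instances have a unique $\rho$-NF solution. The first lower bound extends to all algorithms that access the feasible set only through weighted sums (Theorem 10). By contrast, $O(\log m)$ weighted sums suffice to find some $\rho$-NF solution when the costs are known.

Several ingredients come from earlier work. Point-line incidences were used for matroids in [6], and our grid is a variant of that of Elekes [5]. The recursion on triangles and the placement of copies along a concave chain come from [7]. Points are replaced by arithmetic progressions in [14] and [10], and halving lines under a different metric restriction are studied in [4] and [10]. What we add is a way to arrange superlinearly many changes of the optimum in long groups with a prescribed spacing. A constant number of extra elements then enforces the $\rho$-NF condition for a whole group.

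Section 2 gives the definitions and the upper bounds, and Section 3 the general construction. Section 4 proves the tight bounds for matroids. Section 5 treats spanning trees and selection. Two routine lemmas are proved in the Appendix.

## 2 | $\rho$-NF SOLUTIONS ON MATROIDS

### 2.1 | Definitions and upper bounds

Let $M$ be a matroid of rank $r\ge1$ on a set $E$ of $m$ elements. For $a\in\mathbb R^E$, write $a(B)=\sum_{e\in B}a_e$. The bases of the uniform matroid $U_{k,m}$ are all $k$-subsets of an $m$-set. We write $\oplus$ for the direct sum and $tM$ for the direct sum of $t$ copies of $M$.

Given positive costs $p,q\in\mathbb R^E$, let $S$ be the set of pairs $(P,Q)=(p(B),q(B))$ over all bases $B$. As in [11], solutions are counted as pairs.

**Definition 1** [$\rho$-NF solution] A pair $(P^*,Q^*)\in S$ is *$\rho$-NF* if $\rho P/P^*+Q/Q^*\ge\rho+1$ for all $(P,Q)\in S$.

For $\alpha,\beta\ge0$ with $\alpha+\beta=1$, let $\mathcal P_\rho(\alpha,\beta)$ be the problem of minimizing $\rho\alpha P+\beta Q$ over $S$. Thus $(P^*,Q^*)$ is $\rho$-NF if and only if it is optimal when $\alpha/\beta=Q^*/P^*$. A $\rho$-NF solution always exists [11, Theorem 1].

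**Algorithm 1** (from [11]). Start with a pair $(P_0,Q_0)$ minimizing $P$. For $i=0,1,\dots$, solve $\mathcal P_\rho(\alpha,\beta)$ with $\alpha/\beta=Q_i/P_i$ to obtain $(P_{i+1},Q_{i+1})$. Stop and return $(P_i,Q_i)$ if it is also optimal for this problem.

The ratios $\alpha/\beta$ used by the algorithm decrease strictly, and its output is the $P$-extreme $\rho$-NF solution [11, Lemma 7 and Theorem 9]. Exchanging $P$ with $Q$ and $\rho$ with $1/\rho$ transfers all our results to the $Q$-extreme solution.

**Definition 2** [Hard matroid] A matroid is *$T$-hard* if, for every $\rho>0$, it admits both

1. positive costs with at least $T$ $\rho$-NF solutions, and
2. positive costs with exactly one $\rho$-NF solution, on which Algorithm 1 performs at least $T$ iterations however ties are broken.

For $a,b\in\mathbb R^E$, consider the weights $w_e(\lambda)=b_e-\lambda a_e$ and the *value function*
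$$f(\lambda)=\min_B\big(b(B)-\lambda a(B)\big).$$
It is concave and piecewise linear. Call $\lambda$ *regular* if it is not a breakpoint of $f$. At a regular $\lambda$, all optimal bases have the same $a(B)$ and $b(B)$, and we put $x(\lambda)=-f'(\lambda)=a(B)$.

The *staircase* $x$ is nondecreasing, and $x(-\infty)=\min_Ba(B)$. At any $\lambda$, every optimal base satisfies $a(B)\ge x(\lambda-)$. Let $h(M)$ be the largest number of breakpoints of $f$ over all $a,b$.

**Theorem 1** (Dey [3]) *Every matroid with $m$ elements and rank $r$ satisfies $h(M)=O(mr^{1/3})$.*

**Proposition 2** *For any positive costs and any $\rho>0$, there are at most $2h(M)+1$ $\rho$-NF solutions, and Algorithm 1 performs at most $2h(M)+2$ iterations.*

**Proof** The breakpoints of $\pi\mapsto\min_S(Q+\pi P)$ split $(0,\infty)$ into at most $2h(M)+1$ cells, each a point or an open interval. On an open interval the optimal pair is unique and constant.

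A $\rho$-NF pair $(P,Q)$ is optimal at $\pi=\rho Q/P$. Two such pairs with the same $\pi$ are proportional and have the same value of $Q+\pi P$, so they coincide. Hence each cell accounts for at most one $\rho$-NF pair.

The values of $\pi$ used by Algorithm 1 decrease strictly. If two consecutive values lie in one open interval, the algorithm stops at the second. So all values but the last lie in distinct cells. □

A $\rho$-NF solution that need not be extreme can be found much faster.

**Proposition 3** *If the costs are known, some $\rho$-NF solution can be found by solving $O(\log m)$ weighted sums.*

**Proof** Let $\pi_1<\dots<\pi_N$, with $N<m^2$, be the positive values at which two of the functions $q_e+\pi p_e$ cross. Put $\pi_0=0$ and $\pi_{N+1}=\infty$. A single pair is optimal on $(\pi_j,\pi_{j+1})$, and it is also optimal at $\pi_j$. One weighted sum finds it. Let $g_j$ be its value of $\rho Q/P$.

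As $\pi$ grows, the optimal $P$ cannot increase and the optimal $Q$ cannot decrease, so $g_j$ is nondecreasing. Since $g_0\ge\pi_0$, binary search finds $j$ such that $g_j\ge\pi_j$ and either $j=N$ or $g_{j+1}<\pi_{j+1}$. Then $\pi_j\le g_j<\pi_{j+1}$, so the $j$-th pair is $\rho$-NF. □

### 2.2 | $\rho$-NF solutions as fixed points

We next turn a parametric instance into a BOM instance on which Algorithm 1 iterates the staircase. Given $a,b,\rho$ and $\varepsilon>0$, put
$$p_e=\frac1r+\varepsilon a_e,\qquad q_e=\frac1r-\rho\varepsilon a_e+\rho(\rho+1)\varepsilon^2b_e. \tag{1}$$

**Lemma 4** *For all sufficiently small $\varepsilon$, the costs (1) are positive and the following hold.*

*(i) The problem $\mathcal P_\rho(1,0)$ minimizes $a(B)$. For $\beta>0$, the optimal bases of $\mathcal P_\rho(\alpha,\beta)$ are those of $w(\lambda)$ at $\lambda=\frac{1-\alpha/\beta}{(\rho+1)\varepsilon}$.*

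*(ii) If $\xi$ is regular and $x(\xi)=\xi$, there is a $\rho$-NF solution with $P=1+\varepsilon\xi$.*

*(iii) Suppose that $x(\lambda-)>\lambda$ for all $\lambda<\zeta$, and that $f$ has no breakpoint in $[\zeta,\infty)$. Then the $\rho$-NF solution is unique, and it has $P\ge1+\varepsilon\zeta$.*

*(iv) Algorithm 1 starts with $a(B)=x(-\infty)$. If its current base has $a(B)=\xi$, where $\xi$ is regular and $x(\xi)\ne\xi$, then it continues with a base having $a(B)=x(\xi)$.*

**Proof** Positivity is clear. We have $P=1+\varepsilon a(B)$ and, with $\lambda$ as in (i),
$$\rho\frac\alpha\beta P+Q=1+\rho\frac\alpha\beta+\rho(\rho+1)\varepsilon^2\big(b(B)-\lambda a(B)\big).$$
This proves (i). The ratio $\alpha/\beta=q(B)/p(B)$ corresponds to
$$\lambda_\varepsilon(B)=\frac{a(B)-\rho\varepsilon\, b(B)}{1+\varepsilon a(B)},$$
which tends to $a(B)$ as $\varepsilon\to0$. There are finitely many bases, and the optimal pair is constant near a regular value. This gives (ii) and (iv).

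If $B$ is not optimal at $a(B)$, it is not optimal at $\lambda_\varepsilon(B)$ for small $\varepsilon$. Hence a base giving a $\rho$-NF solution is optimal at $a(B)$, and satisfies $a(B)\ge x(a(B)-)$. In case (iii), this forces $a(B)\ge\zeta$. Only one pair is optimal on $[\zeta,\infty)$, which proves (iii). □

## 3 | CONSTRUCTION OF HARD INSTANCES

By Lemma 4, we need a staircase that follows the diagonal for many steps. We assemble it from groups of steps that are about as wide as they are high.

### 3.1 | Ramps

Let $a,b,d\in\mathbb R^E$. For $\tau\in\mathbb R$, let $\mathcal B_\tau$ be the set of bases minimizing $b(B)-\tau a(B)$, and put
$$\varphi_\tau(\mu)=\min_{B\in\mathcal B_\tau}\big(d(B)-\mu a(B)\big).$$
Thus $d$ serves to break the ties at $\tau$.

**Definition 3** [Ramp] The value $\tau$ is a *ramp of length $t\ge1$* if $\varphi_\tau$ has exactly $t$ breakpoints $\mu_1<\dots<\mu_t$, its slope drops by the same amount $\Delta$ at each of them, and
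$$|\mu_j-\mu_1-(j-1)\Delta|\le\Delta/4\qquad(1\le j\le t).$$
The triple $(a,b,d)$ is an *$(R,t)$-scheme* if it has at least $R\ge1$ ramps of length $t$. Different ramps may have different values of $\Delta$.

**Theorem 5** *If $M$ has an $(R,t)$-scheme, then $M\oplus U_{1,2R+1}$ is $Rt$-hard. If moreover $M=U_{k,m}$, then $U_{k+2R,\,m+4R}$ is $Rt$-hard.*

**Proof** Let $\tau_1<\dots<\tau_R$ be ramps, with drops $\Delta_1,\dots,\Delta_R$, and put $W=\sum_e|a_e|$. The values of $a(B)$ differ by at most $W$, so $t\Delta_i\le W$.

*Step 1: separating the ramps.* Let $f_K$ be the value function for the weights $Kb_e+d_e-\lambda a_e$. At $\lambda=K\tau_i+\mu$, a base has weight
$$K\big(b(B)-\tau_ia(B)\big)+d(B)-\mu a(B).$$
On any fixed bounded range of $\mu$, the difference $f_K(K\tau_i+\mu)-\varphi_{\tau_i}(\mu)$ is therefore constant once $K$ is large.

So, for large $K$, ramp $i$ gives breakpoints $\sigma_i=\sigma_{i,1}<\dots<\sigma_{i,t}$ of $f_K$. The intervals $[\sigma_i-10W,\sigma_i+10W]$ are disjoint and contain no other breakpoints of $f_K$. Put
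$$\sigma_{i,0}=\sigma_i-5W,\qquad \sigma_{i,t+1}=\sigma_i+(t-\tfrac14)\Delta_i,\qquad \zeta_i=\sigma_i-4W.$$
Let $\zeta_{R+1}$ exceed $\sigma_R+16W$ and all breakpoints of $f_K$. By Definition 3,
$$\sigma_{i,j}<\sigma_i+(j-\tfrac12)\Delta_i<\sigma_{i,j+1}\qquad(0\le j\le t). \tag{2}$$

*Step 2: moving the ramps to the diagonal.* Fix $\theta\in[0,1]$. To the staircase of $f_K$ we add a constant, and a jump at each of the $2R$ points $\sigma_{i,0}$ and $\sigma_{i,t+1}$. We choose these from left to right so that the new staircase $x$ satisfies
$$x(-\infty)=\zeta_1,\qquad x(\sigma_{i,0}+)=\sigma_i+(\theta-\tfrac12)\Delta_i,\qquad x(\sigma_{i,t+1}+)=\zeta_{i+1}.$$
Then
$$x(\lambda)=\xi_{i,j}:=\sigma_i+(j+\theta-\tfrac12)\Delta_i\quad\text{on }(\sigma_{i,j},\sigma_{i,j+1}),\qquad 0\le j\le t. \tag{3}$$

Every added jump is at least $2W$. Indeed, the jumps of the old staircase total at most $W$. So $x(\sigma_{i,0}-)\le\zeta_i+W=\sigma_i-3W$, whereas $\xi_{i,0}\ge\sigma_i-W/2$. Also, $\xi_{i,t}\le\sigma_i+3W/2$, whereas $\zeta_{i+1}>\sigma_i+16W$.

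In the gap preceding ramp $i$, we have $x\ge\zeta_i>\sigma_{i,0}$. After the last ramp, $x\ge\zeta_{R+1}$. Hence
$$x(\lambda-)>\lambda\quad\text{for all }\lambda<\zeta_{R+1}\text{ outside the intervals }(\sigma_{i,0},\sigma_{i,t+1}]. \tag{4}$$

*Step 3: realizing the staircase.* Adding the same number to all $a_e$ adds any desired constant to a staircase. Jumps $J_l$ at points $z_l$ are obtained by adding $-\frac12\sum_lJ_l|\lambda-z_l|$ to the value function. This term is the minimum of $2R+1$ affine functions, so it is a value function of $U_{1,2R+1}$. This realizes $x$ on $M\oplus U_{1,2R+1}$.

If $M=U_{k,m}$, let $\ell(\lambda)$ be the $k$-th smallest of the weights in Step 1. The function $\ell$ is $W$-Lipschitz. For each $l$, add two elements with weights $\ell(z_l)\pm\frac12J_l(\lambda-z_l)$. Since $J_l\ge2W$, at every $\lambda$ one of the two weighs at most $\ell(\lambda)$ and the other at least $\ell(\lambda)$. The $k+2R$ smallest weights thus sum to
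$$f_K(\lambda)+\sum_l\Big(\ell(z_l)-\tfrac12J_l|\lambda-z_l|\Big).$$
This realizes $x$ on $U_{k+2R,\,m+4R}$.

*Step 4: choosing $\theta$.* For $\theta=0$, (2) and (3) show that all the $\xi_{i,j}$ are regular fixed points of $x$. Lemma 4(ii) gives at least $Rt$ distinct $\rho$-NF solutions.

For $\theta=1$, the value $\zeta_i$ lies in $(\sigma_{i,0},\sigma_{i,1})$, and $\xi_{i,j}$ lies in $(\sigma_{i,j+1},\sigma_{i,j+2})$ for $j<t$. The value $\xi_{i,t}$ lies in $(\sigma_{i,t+1},\sigma_i+10W)$, where $x=\zeta_{i+1}$. By Lemma 4(iv), Algorithm 1 visits bases with $a(B)$ equal to
$$\zeta_1,\ \xi_{1,0},\dots,\xi_{1,t},\ \zeta_2,\ \xi_{2,0},\dots,\xi_{R,t},$$
in this order. Finally, $\xi_{i,j}>\sigma_{i,j+1}$ for all $i,j$. Together with (4) and Lemma 4(iii), this shows that the $\rho$-NF solution is unique. □

### 3.2 | Two operations on schemes

The first operation turns single breakpoints into ramps.

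**Definition 4** [Calibrated exchange] A *simple exchange* of $(a,b)$ is a value $\tau$ at which exactly two bases $B$ and $B-e+e'$ are optimal, with $\Delta=a_{e'}-a_e>0$. It is *$t$-calibrated* by $\delta\in\mathbb R^E$ if
$$\Big|\,|\delta_{e'}-\delta_e|-\Delta^2\Big|\le\frac{\Delta^2}{4t}.$$

A small change of $b$ moves a simple exchange only slightly and keeps $e$ and $e'$. It therefore preserves calibration.

**Lemma 6** *If $\delta$ $t$-calibrates $R$ simple exchanges on $M$, then $tM$ has an $(R,t)$-scheme. If moreover $M=U_{k,m}$ and $\delta_e\delta_{e'}=0$ for each of these exchanges, then $U_{tk,tm}$ has an $(R,t)$-scheme.*

**Proof** Give copy $c\in\{1,\dots,t\}$ the data $(a,b,c\delta)$. At a calibrated exchange $\tau$, each copy chooses independently between $e$ and $e'$. So, up to an affine function,
$$\varphi_\tau(\mu)=\sum_{c=1}^t\min\{c\delta_e-\mu a_e,\ c\delta_{e'}-\mu a_{e'}\}. \tag{5}$$
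The breakpoints are the numbers $c(\delta_{e'}-\delta_e)/\Delta$, each with drop $\Delta$. They form an arithmetic progression whose step is within $\Delta/(4t)$ of $\Delta$. Hence $\tau$ is a ramp of length $t$.

If $M=U_{k,m}$, then at $\tau$ exactly $k-1$ elements are strictly lighter than $e$ and $e'$, and the remaining ones are strictly heavier. An optimal base of $U_{tk,tm}$ consists of all copies of the light elements and any $t$ of the $2t$ copies of $e$ and $e'$. Since $\delta_e\delta_{e'}=0$, one of the two terms of the minimum in (5) does not depend on $c$. The sum of the $t$ smallest of the $2t$ terms is then again (5). □

The second operation increases the number of ramps without increasing the rank. It follows the packing argument of [7].

**Lemma 7** *Let $M$ have an $(R,t)$-scheme. Suppose that the ground set of $M'$ is partitioned into spanning sets $E_1,\dots,E_s$, and that the restriction of $M'$ to each of them is isomorphic to $M$. Then $M'$ has an $(sR,t)$-scheme.*

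**Proof** Choose $\Lambda$ so that the $R$ ramps lie in $(-\Lambda,\Lambda)$. The copy of $e$ in $E_c$ keeps the value $d_e$ and receives the weight
$$w_e(\lambda-2c\Lambda)+Z(c^2\Lambda-c\lambda).$$
Let $\lambda=2c\Lambda+\tau$, where $\tau$ is one of the ramps. For $c'\ne c$, the coefficient of $Z$ in copy $c'$ exceeds that in copy $c$ by $\Lambda(c'-c)^2-(c'-c)\tau>0$.

For large $Z$, at each of these $sR$ values of $\lambda$ the elements of $E_c$ are strictly lighter than all others. As $E_c$ is spanning, the optimal bases are the copies in $E_c$ of the bases in $\mathcal B_\tau$. In $E_c$, every $a_e$ has increased by $Zc$. So $\varphi_\lambda$ differs from the original $\varphi_\tau$ by a linear function, and $\lambda$ is a ramp of length $t$. □

## 4 | TIGHT BOUNDS FOR GENERAL MATROIDS

In this section, the elements are workers, each able to do certain jobs. A base is a set of workers that can be assigned bijectively to the jobs. These bases form a transversal matroid.

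### 4.1 | Number of solutions and number of iterations

We use the following observation. If the sets of lightest workers of the different jobs are pairwise disjoint, then the optimal assignments are exactly those that give each job one of its lightest workers. Write $[n]=\{1,\dots,n\}$.

**Lemma 8** *For every integer $L\ge1$, some transversal matroid with $6L^3$ elements and rank $L^3$ has an $(L^2,L^2)$-scheme. In each of its $L^2$ ramps, $\Delta=1$ and the breakpoints are consecutive integers.*

**Proof** The jobs are the pairs $(u,v)\in[L]\times[L^2]$, and the workers are the pairs $(y,z)\in[3L]\times[2L^2]$. Job $(u,v)$ can be done by the workers
$$e_i(u,v)=\Big(2u+i,\ v+\frac{i(i+1)}2\Big),\qquad 0\le i\le L.$$
Give worker $(y,z)$ the data
$$a=y,\qquad b=z+\frac{y^2}{6L},\qquad d=yz.$$
For job $(u,v)$ and $i\in[L]$, we get $w_{e_i}(\lambda)-w_{e_{i-1}}(\lambda)=\tau_{i,u}-\lambda$, where
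$$\tau_{i,u}=i+\frac{4u+2i-1}{6L}\in(i,i+1).$$
Hence, for every $\lambda$, there is $i\in[L]$ such that the lightest workers of every job are among its $e_{i-1}$ and $e_i$. These $2L^3$ workers are distinct, because each map $e_i$ is injective and the parity of $y$ distinguishes $e_{i-1}$ from $e_i$. So the observation applies.

The $L^2$ values $\tau_{i,u}$ are distinct. At $\tau=\tau_{i,u}$, the jobs $(u,v)$ with $v\in[L^2]$ have two lightest workers, and all other jobs have one. If $e_{i-1}(u,v)=(y,z)$, then
$$d_{e_i}-d_{e_{i-1}}=(y+1)(z+i)-yz=z+(y+1)i=v+C_{i,u},$$
where the integer $C_{i,u}$ does not depend on $v$. Up to an affine function, $\varphi_\tau(\mu)=\sum_{v=1}^{L^2}\min\{0,\,v+C_{i,u}-\mu\}$. This is the required ramp. □

**Theorem 9** *For all $m\ge r\ge21$, some transversal matroid with at most $m$ elements and rank at most $r$ is $\Omega(mr^{1/3})$-hard. Consequently, over matroids of this size and for every $\rho>0$, the largest number of $\rho$-NF solutions and the largest number of iterations of Algorithm 1 are both $\Theta(mr^{1/3})$.*

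**Proof** Let $L=\lfloor(r/21)^{1/3}\rfloor$ and $s=\lfloor m/(21L^3)\rfloor$. Both are positive. Take $s$ copies of each worker of Lemma 8, able to do the same jobs as the original. Lemma 7 gives an $(sL^2,L^2)$-scheme.

Now apply Theorem 5. The summand $U_{1,2sL^2+1}$ is one further job with its own workers. The resulting transversal matroid has rank $L^3+1\le r$ and at most $9sL^3\le m$ elements. It is $T$-hard for
$$T=sL^4\ge mL/42=\Omega(mr^{1/3}).$$
The upper bounds follow from Theorem 1 and Proposition 2. □

### 4.2 | Optimality of Algorithm 1

A *weighted-sum algorithm* knows $E$, $p$, $q$ and $\rho$, but learns about the matroid only by choosing $(\alpha,\beta)$ and receiving an optimal base of $\mathcal P_\rho(\alpha,\beta)$. Ties are broken by a fixed order on the subsets of $E$. We show that no way of choosing the weights improves on Algorithm 1 by more than a constant factor in the worst case.

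**Theorem 10** *Let $m\ge r\ge21$ and $\rho>0$. Suppose that a randomized weighted-sum algorithm returns the $P$-extreme $\rho$-NF solution with probability at least $2/3$ on every transversal matroid with at most $m$ elements, rank at most $r$ and positive costs. Then, on one such instance, it solves $\Omega(mr^{1/3})$ weighted sums in expectation.*

**Proof** Use the construction of Theorem 9, with $K$ large and $\theta=3/8$ in the proof of Theorem 5. Let $\Sigma$ be the set of the $T=sL^4$ breakpoints $\sigma_{i,j}$ with $1\le j\le t$. Here $\Delta_i=1$ and $\sigma_{i,j}=\sigma_i+j-1$. By (3), the staircase jumps at each $\sigma\in\Sigma$ from $\sigma-\frac18$ to $\sigma+\frac78$. Every other breakpoint is at distance at least $3/4$ from $\sigma$.

In copy $c$, the weights of $e_{i-1}(u,v)$ and $e_i(u,v)$ cross at a point whose distance from $K(2c\Lambda+\tau_{i,u})$ does not depend on $K$. For large $K$, all these crossings for index $i$ precede all those for index $i+1$. The argument of Lemma 8 then applies within each copy. So different jobs have disjoint sets of lightest workers at every $\lambda$.

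Each $\sigma-\frac18$ is a fixed point of the staircase. We add workers that allow these fixed points to be removed one by one.

*Bridges.* In copy $c$, worker $(y,z)$ has weight $(K+y)z+A_{c,y}(\lambda)$, where the affine function $A_{c,y}$ does not depend on $z$. Put
$$\kappa_y=\frac{K+y+1}{2K+2y+1}\in\Big[\frac12,\frac35\Big].$$
Then $\kappa_y(K+y)=(1-\kappa_y)(K+y+1)$. For workers $e=(y,z)$ and $e'=(y+1,z')$ of copy $c$, the function
$$\kappa_yw_e(\lambda)+(1-\kappa_y)w_{e'}(\lambda)-\tfrac18 \tag{6}$$
therefore depends only on $(c,y,z+z')$. For each such triple, add a worker with weight (6), called a *bridge*. There are at most $12sL^3$ bridges, so there are at most $21sL^3\le m$ workers in total.

At each $\sigma\in\Sigma$, one job switches from some $e=(y,z)$ to some $e'=(y+1,z')$ in the same copy, and $w_e(\lambda)-w_{e'}(\lambda)=\lambda-\sigma$. Permit this job to use the corresponding bridge. This gives $T$ distinct permissions. Let $M_*$ be the matroid with all of them, and $M_\sigma$ the matroid with all except the one for $\sigma$. These matroids have the same elements and rank. We give them the same costs (1), with $\varepsilon$ small enough for all of them.

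*Effect of one permission.* The weight (6) is at most $\min\{w_e,w_{e'}\}$ exactly on
$$I_\sigma=\Big[\sigma-\frac1{8(1-\kappa_y)},\ \sigma+\frac1{8\kappa_y}\Big]\subseteq\Big[\sigma-\frac5{16},\ \sigma+\frac14\Big].$$
These intervals are pairwise disjoint. So, at every $\lambda$, at most one job has a bridge among its lightest workers, and the sets of lightest workers remain disjoint. It follows that $M_*$ and $M_\sigma$ have the same optimal bases for $\lambda\notin I_\sigma$.

They also have the same bases minimizing $a(B)$. Indeed, each job has a unique worker with the smallest value of $a$. These workers are distinct, and none is a bridge.

*The answers differ.* In $M_\sigma$, the value $\sigma-\frac18$ is still a regular fixed point. By Lemma 4(ii), the $P$-extreme solution has $P\le1+\varepsilon(\sigma-\frac18)$.

In $M_*$, the staircase equals $\sigma-\frac18$ on the step preceding $I_\sigma$, and this step ends no later than $\sigma-\frac14$. In the interior of $I_\sigma$, it equals
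$$\sigma-\tfrac18+(1-\kappa_y)\ge\sigma+\tfrac{11}{40}>\sigma+\tfrac14.$$
On the last step of ramp $i$, it equals $\sigma_{i,t}+\frac78>\sigma_{i,t+1}$. Together with (4), this gives $x(\lambda-)>\lambda$ for all $\lambda<\zeta_{R+1}$. By Lemma 4(iii), the only $\rho$-NF solution of $M_*$ has $P\ge1+\varepsilon\zeta_{R+1}$. It is therefore a wrong answer for every $M_\sigma$.

*Counting.* Run the algorithm on $M_*$ and on $M_\sigma$ with the same random bits. By Lemma 4(i), the two runs coincide unless the run on $M_*$ uses a weighted sum with $\lambda\in I_\sigma$. The answer for $M_*$ is returned with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence the run on $M_*$ queries $I_\sigma$ with probability at least $1/3$. Summing over the $T$ disjoint intervals gives at least $T/3$ weighted sums in expectation. □

## 5 | SPANNING TREES AND SELECTION

### 5.1 | Bi-Objective Spanning Tree Problem

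Let $G_0$ be a single edge. Form $G_{j+1}$ from $G_j$ by keeping each edge $e$, now called $e^0$, and joining its ends by a new path with two edges $e^-$ and $e^+$. Then $G_j$ has $3^j$ edges and $(3^j+3)/2$ nodes. These graphs, and the use of three copies of the weights with one copy reversed, are due to Eppstein [7]. We show that many of the resulting exchanges can be calibrated simultaneously.

**Lemma 11** *For all $j\ge0$ and $t\ge1$, there are vectors $a,b,\delta$ on the edges of $G_j$ with at least $h_j=\big((2j-3)3^{j-1}+1\big)/4$ $t$-calibrated simple exchanges.*

**Proof** We have $h_0=0$ and $h_{j+1}=3h_j+(3^j-1)/2$. We argue by induction on $j$.

Given the data for $G_j$, scale $b$ so that the $h_j$ exchanges lie in $(-1,1)$. Perturb $b$ so that the values $w_e(-2)$ are distinct. For small $\eta>0$, put
$$w_{e^-}(\lambda)=-\lambda+\eta w_e(-\lambda-2),\quad w_{e^+}(\lambda)=\lambda+\eta w_e(\lambda-2),\quad w_{e^0}(\lambda)=4+\eta w_e(\lambda-6),$$
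$$\delta_{e^-}=\delta_{e^0}=\eta^2\delta_e,\qquad\delta_{e^+}=\eta^2\delta_e+4.$$

The spanning trees of $G_{j+1}$ are obtained as follows. Choose a spanning tree $F$ of $G_j$. Take any two edges of the triangle of each $e\in F$, and one of $e^-,e^+$ for each $e\notin F$. In a triangle, the best choice of two edges weighs more than the best choice of one edge by
$$\omega_e=\min\{w_{e^0},\max\{w_{e^-},w_{e^+}\}\}.$$
So the optimal trees come from the trees $F$ optimal for $\omega$, with a best choice in each triangle.

For small $\eta$, the three weights of a triangle are strictly ordered on each of $[-3,-1]$, $[1,3]$ and $[5,7]$. On these intervals, $\omega_e$ equals $w_{e^-}$, $w_{e^+}$ and $w_{e^0}$, respectively. Each of the old exchanges $\tau$ thus gives simple exchanges at $-2-\tau$, $2+\tau$ and $6+\tau$. In each of them, $\Delta$ is multiplied by $\eta$ and $|\delta_{e'}-\delta_e|$ by $\eta^2$. These $3h_j$ exchanges remain $t$-calibrated.

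At $\lambda=0$, we have $w_{e^-}=w_{e^+}=\eta w_e(-2)<w_{e^0}$, so a unique tree $F$ is optimal for $\omega$. Add distinct tiny constants to the weights $w_{e^+}$. The pairs $e^-,e^+$ now cross at distinct values near $0$, where $F$ is still uniquely optimal. For each of the $(3^j-1)/2$ edges $e\notin F$, this crossing is a simple exchange with $\Delta=2-2\eta a_e$ and $|\delta_{e^+}-\delta_{e^-}|=4$. It is $t$-calibrated when $\eta$ is small. □

**Theorem 12** *For all sufficiently large $n$ and all $2n\le m\le\binom n2$, there is a connected simple graph with at most $n$ nodes and at most $m$ edges whose spanning trees form an $\Omega(m\log n)$-hard matroid.*

**Proof** Choose $j$ as large as possible with $\nu:=2j3^j\le n/2$. Then $\nu=\Theta(n)$ and $j=\Theta(\log n)$. For $j\ge3$, we have $h_j\ge j3^j/12=\nu/24$.

Glue $j$ copies of $G_j$ at one node, which gives the direct sum of their matroids. By Lemmas 11 and 6 with $t=j$, this graph has an $(R,j)$-scheme with $R=\lceil\nu/24\rceil$.

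Replace each node by a path having one node for each incident edge. This gives a connected simple graph $H$ with $\nu$ nodes and maximum degree at most 3. The previous graph is a contraction of $H$, so $H$ has an $(R,j)$-scheme by Lemma 16 (see Appendix 1).

Sauer and Spencer [13] proved that two graphs on $\nu$ nodes, with maximum degrees $D_1$ and $D_2$, have edge-disjoint copies on a common set of $\nu$ nodes whenever $2D_1D_2<\nu$. Applying this repeatedly, we place
$$s=\min\{\lfloor\nu/18\rfloor,\lfloor m/(2n)\rfloor\}=\Theta(m/n)$$
edge-disjoint copies of $H$ on $\nu$ nodes. Their union has at most $3s\nu/2\le3m/8$ edges. By Lemma 7, its matroid $M'$ has an $(sR,j)$-scheme. By Theorem 5, $M'\oplus U_{1,2sR+1}$ is $sRj$-hard, and $sRj=\Omega(m\log n)$.

It remains to avoid parallel edges. For large $n$, we have $2sR+1\le s\nu/10\le\nu^2/180$. Take two paths with $\lceil\nu/10\rceil$ nodes each, join them by $2sR+1$ distinct edges, and glue the result to the union at one node. This simple graph has at most $n$ nodes and at most $3m/8+s\nu/10+\nu/5\le m$ edges. Contracting the two paths gives $M'\oplus U_{1,2sR+1}$, so Lemma 16 completes the proof. □

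### 5.2 | Bi-Objective Selection Problem

The selection problem is the case $M=U_{k,m}$. We treat it through a general result, which requires no knowledge of how the breakpoints arise.

**Theorem 13** *Let $M$ have $m\ge2$ elements, and let $t\ge1$ be an integer with $h(M)\ge144\,t^2m\log_2m$. Then $tM\oplus U_{1,2tm+1}$ is $t^2m$-hard. If $M=U_{k,m}$, then $U_{tk+2tm,\,5tm}$ is also $t^2m$-hard.*

**Proof** By Lemma 15, choose $a,b$ with $h(M)$ simple exchanges. For $e\in E$ and $j\in\mathbb Z$, let
$$V_e(j)=\{g\in E:\ |a_g-a_e|<2^j\}.$$
Call $j$ *active* for $e$ if $|V_e(j+2)|\ge2|V_e(j-1)|$. The sizes $|V_e(j)|$ are nondecreasing in $j$ and lie between 1 and $m$. Hence each residue class modulo 3 contains at most $\log_2m$ values active for $e$.

Consider an exchange between $e$ and $e'$ with $2^j\le\Delta<2^{j+1}$. The sets $V_e(j-1)$ and $V_{e'}(j-1)$ are disjoint, and both lie in $V_e(j+2)\cap V_{e'}(j+2)$. So $j$ is active for whichever of $e,e'$ has the smaller of these two sets, with ties broken arbitrarily. Call this element the *owner* of the exchange.

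For each $e$, form the list
$$\mathcal L_e=\Big\{4^j\Big(1+\frac i{4t}\Big):\ j\text{ active for }e,\ i=0,\dots,12t-1\Big\}.$$
It has at most $36\,t\log_2m$ entries. Since $4^j\le\Delta^2<4^{j+1}$, the owner's list has an entry within $4^j/(4t)\le\Delta^2/(4t)$ of $\Delta^2$.

Choose the values $\delta_e$ independently. With probability $1/2$, put $\delta_e=0$. Otherwise, draw $\delta_e$ uniformly from $\mathcal L_e$, taking $0$ if the list is empty. For a given exchange, with probability at least $1/(144\,t\log_2m)$, the owner receives a suitable entry and the other element receives $0$.

Some $\delta$ therefore $t$-calibrates at least $h(M)/(144\,t\log_2m)\ge tm$ exchanges, each with $\delta_e\delta_{e'}=0$. Apply Lemma 6 and Theorem 5 with $R=tm$. □

Consider an even number $m$ of points in the plane, no three collinear. A *halving line* passes through two of them and leaves $m/2-1$ on each side. Let $H(m)$ be the largest possible number of halving lines. Tóth [14] proved that $H(m)\ge me^{c_0\sqrt{\log m}}$ for some $c_0>0$ and all large even $m$. Erdős, Lovász, Simmons and Straus [8] conjectured that $H(m)=m^{1+o(1)}$.

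Fix $\rho>0$. Over selection problems with at most $m$ items, let $N(m)$ be the largest number of $\rho$-NF solutions, and let $I(m)$ be the largest number of iterations of Algorithm 1.

**Theorem 14** *Let $F$ be either $N$ or $I$.*

*(i) There is an absolute constant $c>0$ such that $me^{c\sqrt{\log m}}\le F(m)\le2H(2m)+2$ for all large $m$.*

*(ii) If $\gamma>0$ and $H(m)\ge m^{1+\gamma}$ for infinitely many $m$, then $F(m)\ge m^{1+\gamma/(2+\gamma)-o(1)}$ for infinitely many $m$.*

*In particular, $F(m)=m^{1+o(1)}$ if and only if $H(m)=m^{1+o(1)}$.*

**Proof** The weight $b_e-\lambda a_e$ is the intercept of the line of slope $\lambda$ through the point $(a_e,b_e)$. For generic points, the simple exchanges of $U_{m/2,m}$ are thus the slopes of the halving lines. Halving lines survive small perturbations, so Lemma 15 gives $h(U_{m/2,m})=H(m)$.

Every uniform matroid with at most $m$ elements is a minor of $U_{m,2m}$. The upper bound in (i) follows from Lemma 16 and Proposition 2.

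For the lower bound, let $t=\lfloor e^{(c_0/3)\sqrt{\log m}}\rfloor$, and let $m_0$ be the largest even integer with $5tm_0\le m$. For large $m$, we have $m_0\ge\sqrt m$ and
$$H(m_0)\ge m_0e^{(c_0/\sqrt2)\sqrt{\log m}}\ge144\,t^2m_0\log_2m_0,$$
because $1/\sqrt2>2/3$. Theorem 13 gives $F(m)\ge t^2m_0=\Omega(tm)$. This proves (i).

If $H(m_0)\ge m_0^{1+\gamma}$ and $m_0$ is large, apply Theorem 13 with $t=\lfloor(m_0^\gamma/(144\log_2m_0))^{1/2}\rfloor$. For $m=5tm_0$, we get $F(m)\ge tm/5$ and $t=m^{\gamma/(2+\gamma)-o(1)}$. This proves (ii), and the equivalence follows from (i) and (ii). □

**Remark 1** If $M$ is graphic, so is $tM\oplus U_{1,2tm+1}$. The same argument therefore applies to spanning trees of multigraphs with at most $m$ edges. A bound $m^{1+o(1)}$ holds for the number of $\rho$-NF solutions, or for the number of iterations, if and only if it holds for the number of breakpoints of parametric minimum spanning trees.

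## 6 | CONCLUSION

For positive linear objectives on matroids, we have determined the worst-case number of $\rho$-NF solutions and of iterations of Algorithm 1 up to constant factors. Both are polynomial, although the Pareto set can be exponential. However, both reach the order $mr^{1/3}$ of a complete sweep through the weights, and no weighted-sum algorithm for the extreme solution does better. Both remain superlinear for spanning trees and for selection. In the latter case, proving a near-linear bound would settle the conjecture on halving lines.

Our bounds concern exact solutions. The costs (1) are nearly equal, so they give no lower bound for approximate solutions, and they do not conflict with the small iteration counts observed in [11]. Theorem 10 also does not apply to algorithms that read the description of the matroid. It remains open whether, for spanning trees and for selection, the largest number of $\rho$-NF solutions is within a constant factor of the largest number of breakpoints.

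## APPENDIX

### | Appendix 1: General position and minors

Call $(a,b)$ *generic* if the $a_e$ are distinct and, at every $\lambda$, at most one pair of elements has equal weights.

**Lemma 15** *Every matroid $M$ has generic vectors $a,b$ with $h(M)$ simple exchanges.*

**Proof** Take $a,b$ with $h(M)$ breakpoints, and choose one regular value in each of the $h(M)+1$ linear pieces of $f$. After a small perturbation of $(a,b)$, the optimal bases at these values are among the previous ones. Their values of $a(B)$ still differ from piece to piece, so no breakpoint is lost. We may therefore take $(a,b)$ generic.

All optimal bases of a matroid have the same multiset of weights. At a breakpoint, they therefore agree outside the unique pair of elements with equal weights. So the breakpoint is a simple exchange. □

**Lemma 16** *Let $M'$ be a minor of $M$ of positive rank. Then $h(M')\le h(M)$. If $M'$ has an $(R,t)$-scheme, so does $M$. If $M'$ is $T$-hard, so is $M$.*

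**Proof** Write $M'=M/C\setminus D$, with $C$ independent and $E\setminus D$ spanning. Suppose that all elements of $C$ are strictly lighter, and all elements of $D$ strictly heavier, than those of $M'$. Then the optimal bases of $M$ are the sets $C\cup B'$ with $B'$ optimal in $M'$.

For the first two claims, put $a=d=0$ on $C\cup D$. Take $b$ very negative on $C$ and very large on $D$. The supposition then holds on a bounded open interval containing all breakpoints and ramps of $M'$, and these are preserved.

For the last claim, let $r'$ be the rank of $M'$. Give each element of $C$ the two costs $\eta$, and give each element of $D$ two very large costs. Subtract $\eta|C|/r'$ from both costs of every element of $M'$. For small $\eta>0$, all costs are positive and the supposition holds for every weighted sum. Each $\mathcal P_\rho(\alpha,\beta)$ then has the same optimal pairs as in the original instance on $M'$. These pairs determine both the $\rho$-NF solutions and the runs of Algorithm 1. □
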